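# AN ANCHORED INERTIAL HALF-SPACE ALGORITHM WITH ROOT-EXPONENTIAL RATE FOR REGULAR MONOTONE VARIATIONAL INEQUALITIES WITH A NONSMOOTH CONSTRAINT

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study variational inequalities in Hilbert space over a level set of a possibly nonsmooth convex function, which is known only through its values and subgradients. The mapping is Lipschitz continuous and is monotone on the feasible set, the constraint function is bounded on bounded sets, and a Slater point is given. We propose an algorithm that projects only onto half-spaces, stores a fixed number of vectors and uses no problem constants. Its inertial term is measured from an anchor rather than from the previous iterate. The iterates converge weakly whenever a solution exists. If the solution is regular (strict complementarity, second-order flatness and an error bound hold there), the error after $N$ subgradient evaluations is $O(e^{-\theta\sqrt N})$ for some $\theta>0$, with constants that do not involve the dimension. For a semialgebraic feasible set in $\mathbb R^n$, almost every constant perturbation of the mapping gives a problem that is either unsolvable or regular. In infinite dimension, no deterministic algorithm can improve the order $\sqrt N$ of the exponent on all regular problems.

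**Key words:** *variational inequality problem, relaxed projection, inertial method, nonsmooth constraint, convergence rate, lower bound*

**Mathematics Subject Classification:** *65K15, 47J20, 47J25, 90C25, 90C60*

## 1 Introduction

Let $\mathcal H$ be a real Hilbert space, $F:\mathcal H\to\mathcal H$ a mapping, $c:\mathcal H\to\mathbb R$ a convex function, and $C:=\{x\in\mathcal H\mid c(x)\le0\}$. The problem $VI(C,F)$ asks for $x^*\in C$ with

$$\langle F(x^*),x-x^*\rangle\ge0,\quad\forall x\in C.\tag{1.1}$$

We write $SOL(C,F)$ for its solution set.

Projecting onto $C$ can be as hard as solving (1.1). Fukushima [9] therefore replaced $C$ by the half-space obtained from a linearization of $c$. Censor, Gibali and Reich [4] proposed an extragradient version of this idea. Zhang, Yang and Zhang [26] combined one half-space projection with inertia and with the correction step of Tseng [22]. Their analysis needs a Lipschitz continuous gradient $c'$ and a known $M'$ with $\|F\|\le M'\|c'\|$ on $\partial C$. They ask how the latter condition can be weakened or removed.

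Smoothness of $c$ excludes many sets for which half-spaces are most useful, such as intersections of many constraints and linear matrix inequalities. Solutions on such sets often lie on an edge of $C$, and a single half-space describes an edge badly. The step size must tend to zero to suppress oscillation across the edge, which then stalls the motion along it. Example 5.1 shows that the errors of the iteration in [26], with moderate inertia, need not even be summable.

Polynomial complexity bounds for variational inequalities with function constraints are given in [3, 23, 25]; see also [24], and [6] for a strongly convergent projection-free method. Faster rates are known in several nonsmooth settings:

- Subgradient methods converge linearly at sharp minima [11].
- Cutting plane methods converge linearly at a rate that depends on the dimension [16].
- Bundle methods can converge linearly on piecewise smooth functions when the bundle is as large as the number of pieces [27].

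The work closest to ours is that of Davis and Jiang [5]. Their randomized method locally minimizes a possibly nonconvex function with $O(\log^3(1/\epsilon))$ oracle calls, under quadratic growth and regularity conditions along a smooth active manifold.

In this paper we determine how fast half-space projections can solve (1.1) at a regular solution, in the sense of Definition 2.4. Under Assumptions 3.1–3.3, which include a given Slater point, we prove the following.

1. Algorithm 3.6 converges weakly. It needs no smoothness of $c$, no constant $M'$ and no monotonicity outside $C$ (Theorem 3.12).
2. At a regular solution it reaches accuracy $\epsilon$ with $O(\log^2(1/\epsilon))$ half-space projections and $O(\log(1/\epsilon))$ evaluations of $F$ (Theorem 3.13). Regularity is generic for semialgebraic $C\subseteq\mathbb R^n$ (Theorem 3.14).
3. In infinite dimension, every deterministic algorithm needs $\Omega(\log^2(1/\epsilon))$ subgradients on some regular problem with fixed constants, whatever its memory (Theorem 4.1).

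The speed-up comes from the inertial term $\alpha(y_t-a)$, where the anchor $a$ stays fixed for a cycle of steps. The projections keep the displacement across the edge small, while inertia amplifies the displacement along the edge geometrically. In this way logarithmically many short steps have the effect of one long step.

Several ingredients are borrowed. The outer iteration is the hybrid extragradient form of Tseng's method due to Solodov and Svaiter [21]. Aggregated cuts and averaged certificates appear in [12, 15, 16]. A cycle can be viewed as dual averaging [18] with geometric weights, and extrapolation along a valley goes back to [10]. The splitting into tangent and normal directions comes from [13, 14]. The cancellation of normal components by combining subgradients is also central in [5].

## 2 Preliminaries

For a nonempty closed convex set $S\subseteq\mathcal H$, let $P_S$ be the metric projection and $N_S(x)$ the normal cone at $x\in S$. We put $d(x):=\|x-P_C(x)\|$ and $[t]_+:=\max\{t,0\}$. The function $d$ is convex and 1-Lipschitz continuous.

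**Lemma 2.1** ([1])**.** *The mapping $P_S$ is nonexpansive, and for all $x,w\in\mathcal H$, $y\in S$ and $\alpha\in\mathbb R$:*

(i) $\langle x-P_S(x),y-P_S(x)\rangle\le0$;

(ii) $\|P_S(x)-y\|^2\le\|x-y\|^2-\|x-P_S(x)\|^2$;

(iii) $\|(1+\alpha)x-\alpha w\|^2=(1+\alpha)\|x\|^2-\alpha\|w\|^2+\alpha(1+\alpha)\|x-w\|^2$.

If $n,w\in\mathcal H$ satisfy $\langle n,x-w\rangle\le0$ for all $x\in C$, then comparison with $P_C(x)$ gives

$$\langle n,x-w\rangle\le\|n\|\,d(x),\quad\forall x\in\mathcal H.\tag{2.1}$$

**Lemma 2.2** (Minty's lemma)**.** *Let $F$ be continuous and monotone on $C$. A point $x^*\in C$ solves (1.1) if and only if $\langle F(x),x-x^*\rangle\ge0$ for all $x\in C$. In particular, $SOL(C,F)$ is convex.*

**Lemma 2.3** ([19])**.** *Let $S\subseteq\mathcal H$ be nonempty. If $\lim_k\|x_k-x\|$ exists for each $x\in S$, and all weak sequential cluster points of $\{x_k\}$ lie in $S$, then $\{x_k\}$ converges weakly to a point of $S$.*

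**Definition 2.4.** A solution $x^*$ is *regular* if there are a closed subspace $U$ and constants $\rho,\kappa>0$ such that:

(R1) $\langle F(x^*),x-x^*\rangle\ge\rho\operatorname{dist}(x-x^*,U)$ for all $x\in C$;

(R2) $d(x^*+u)\le\kappa\|u\|^2$ for all $u\in U$;

(R3) for each $D>0$ there is $\chi(D)$ such that $\|x-x^*\|\le\chi(D)\|F(x)+\xi\|$ whenever $x\in C$, $\|x-x^*\|\le D$ and $\xi\in N_C(x)$.

Here $U$ is the tangent space of the edge through $x^*$. Its dimension and codimension may both be infinite. Condition (R1) is strict complementarity. Condition (R2) only needs to be checked for small $u$, because $d(x^*+u)\le\|u\|$. The error bound (R3) holds if

$$\langle F(x),x-x^*\rangle\ge m\|x-x^*\|^2\tag{2.2}$$

on each bounded subset of $C$ for some $m>0$, since $\langle\xi,x-x^*\rangle\ge0$. This covers strongly monotone mappings.

## 3 Anchored Inertial Algorithm

The following conditions are in force throughout this section.

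**Assumption 3.1.** $SOL(C,F)\neq\emptyset$.

**Assumption 3.2.** $F$ is $L$-Lipschitz continuous on $\mathcal H$ for some $L>0$, and monotone on $C$.

**Assumption 3.3.** The function $c$ is convex and bounded on bounded sets, and a point $x^\circ$ with $c(x^\circ)<0$ is given.

Under Assumption 3.3, $c$ has subgradients everywhere, and they are bounded on bounded sets [1]. An *oracle call* at $v$ returns $c(v)$ and an arbitrary subgradient $c'(v)$. For $v\in C$ put $\Pi(v):=R(v):=v$. For $v\notin C$ put

$$\Pi(v):=v-\frac{c(v)}{\|c'(v)\|^2}c'(v),\qquad R(v):=v+\frac{c(v)}{c(v)-c(x^\circ)}(x^\circ-v).$$

Thus $\Pi(v)$ is the projection of $v$ onto $\{x\mid c(v)+\langle c'(v),x-v\rangle\le0\}\supseteq C$, and $R(v)\in C$ by convexity. The next lemma is a standard consequence of Slater's condition; compare [20].

**Lemma 3.4.** *For each $D>0$ there is $\Theta=\Theta(D)\ge1$ such that $\|v-x^\circ\|\le D$ implies*

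$$\|\Pi(v)-v\|\le d(v),\qquad\|R(v)-v\|\le\Theta d(v),\qquad d(\Pi(v))\le\Big(1-\frac1{2\Theta^2}\Big)d(v).$$

*Proof.* Let $G$ bound the subgradients on this ball, and put $\Theta:=\max\{1,GD/|c(x^\circ)|\}$. For $v\notin C$,

$$d(v)\le\|R(v)-v\|\le\frac{Dc(v)}{|c(x^\circ)|}\le\Theta\|\Pi(v)-v\|\le\Theta d(v).$$

Lemma 2.1(ii) with $y=P_C(v)$ then gives $d(\Pi(v))^2\le(1-\Theta^{-2})d(v)^2$. □

### 3.1 Algorithm and Convergence Analysis

The following procedure approximates $P_C(z)$ and certifies its own error.

**Procedure 3.5** ($\mathcal P(z,s,\delta,K)$)**. Initialization:** The inputs are $z\in\mathcal H$, $s\in C$, $\delta\in(0,1]$ and an integer $K\ge2$. Set

$$\alpha=K^{-4},\qquad q=1+\alpha,\qquad\tau=\delta^2K^{-2},\qquad\Lambda_t=\tau\sum_{i=1}^tq^{t-i}.$$

Let $T$ be the least positive integer with $\Lambda_T\ge K^{-2}$.

**Step 1.** Run $K^3$ cycles. The anchor $a$ of the first cycle is $s$. The anchor of each later cycle is the last iterate of the preceding one. In a cycle, set $y_0=a$ and compute, for $t=1,\dots,T$,

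$$\omega_t=y_{t-1}+\alpha(y_{t-1}-a),\qquad v_t=\frac{\omega_t+\tau z}{1+\tau},\qquad y_t=\Pi(v_t),\qquad n_t=\frac{1+\tau}{\tau}(v_t-y_t).$$

**Step 2.** Give step $t$ of each cycle the weight $\tau q^{T-t}$. Let $\bar y$, $\bar n$ and $\beta$ be the weighted means, over all cycles, of $y_t$, $n_t$ and $\langle n_t,y_t\rangle$.

**Step 3.** Put $\hat y=R(\bar y)$, $\varepsilon=\beta-\langle\bar n,\hat y\rangle$ and $\Gamma=\|\hat y+\bar n-z\|^2+2\varepsilon$. Return $(\hat y,\bar n,\Gamma)$.

**Algorithm 3.6. Initialization:** Set $x_1=s_1=x^\circ$, $\lambda_1=\delta_1=1$ and $K_1=2$.

**Iterative Steps:** Round $k\ge1$ consists of two steps.

**Step 1.** Compute $z_k=x_k-\lambda_kF(x_k)$ and $(\hat y_k,\bar n_k,\Gamma_k)=\mathcal P(z_k,s_k,\delta_k,K_k)$.

**Step 2.** Execute the first case that applies. Quantities that are not mentioned keep their values.

(i) If $\Gamma_k>\delta_k^2$, set $K_{k+1}=K_k+1$.

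(ii) If $\|x_k-\hat y_k\|<4\delta_k$, set $s_{k+1}=\hat y_k$ and $\delta_{k+1}=\delta_k/2$.

(iii) If $\lambda_k\|F(x_k)-F(\hat y_k)\|>\frac14\|x_k-\hat y_k\|$, set $\lambda_{k+1}=\lambda_k/2$.

(iv) Otherwise, set $s_{k+1}=\hat y_k$ and $x_{k+1}=x_k-\lambda_kF(\hat y_k)-\bar n_k$.

**Remark 3.7.** The means can be accumulated, so a fixed number of vectors is stored. From $\Lambda_t=q\Lambda_{t-1}+\tau=\tau(q^t-1)/\alpha$ we get

$$K^{-2}\le\Lambda_T\le3K^{-2},\qquad T\le1+2K^4\ln(1+\delta^{-2}).\tag{3.1}$$

Hence the procedure makes at most $3K^7\ln(1+\delta^{-2})$ oracle calls. Case (iii) requires $\lambda_kL>1/4$. It therefore occurs finitely often, and $\underline\lambda:=\min\{1,1/(8L)\}\le\lambda_k\le1$.

**Lemma 3.8.** *The output of Procedure 3.5 satisfies $\hat y\in C$, $\varepsilon\ge0$, $\|\hat y-P_C(z)\|^2\le\Gamma$, and*

$$\langle\bar n,x-\hat y\rangle\le\varepsilon,\quad\forall x\in C.\tag{3.2}$$

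*Proof.* By Lemma 2.1(i),

$$\langle n_t,x-y_t\rangle\le0,\quad\forall x\in C.\tag{3.3}$$

Averaging gives (3.2), and $x=\hat y$ gives $\varepsilon\ge0$. For $p=P_C(z)$ we have $\langle z-p,\hat y-p\rangle\le0$. Consequently

$$\|\hat y-p\|^2\le\langle\hat y+\bar n-z,\hat y-p\rangle+\varepsilon\le\tfrac12\|\hat y-p\|^2+\tfrac12\Gamma.\qquad\square$$

**Lemma 3.9.** *Within a cycle, put $g_t:=y_t-z+n_t$ and $E_t:=\alpha\sum_{i=1}^{t-1}q^{t-i}\|y_i-a\|^2$. Then*

$$y_t=\omega_t-\tau g_t,\qquad y_t-a=-\sum_{i=1}^t\tau q^{t-i}g_i,\tag{3.4}$$

*and for every $x\in\mathcal H$,*

$$\|y_t-x\|^2\le\|a-x\|^2+E_t-2\sum_{i=1}^t\tau q^{t-i}\langle g_i,y_i-x\rangle.\tag{3.5}$$

*Proof.* The first identity restates the definition of $n_t$. It gives $y_t-a=q(y_{t-1}-a)-\tau g_t$, and hence the second identity. Put $D_t:=\|y_t-x\|^2-\|a-x\|^2$. Then

$$\begin{aligned}D_t&\le\|\omega_t-x\|^2-\|a-x\|^2-2\tau\langle g_t,y_t-x\rangle\\&\overset{(a)}{=}qD_{t-1}+\alpha q\|y_{t-1}-a\|^2-2\tau\langle g_t,y_t-x\rangle,\end{aligned}$$

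where (a) uses Lemma 2.1(iii). Since $D_0=0$, iteration gives (3.5). □

The term $E_t$ is the cost of inertia. We next describe inputs for which it is small. For a closed affine subspace $\mathcal A$ parallel to a subspace $U$, write $\nu(x):=x-P_{\mathcal A}(x)$. The mapping $\nu$ is affine, takes values in $U^\perp$, and satisfies $\nu(x)-\nu(x')=P_{U^\perp}(x-x')$.

**Definition 3.10.** Let $M\ge1$ and $p=P_C(z)$. The input $(z,s,\delta)$ is *$M$-admissible* if $\|z-x^\circ\|\le M$ and there are such an $\mathcal A$ and a number $r\in[\delta,M\delta]$ with:

(A1) $\max\{\|s-p\|,\|\nu(p)\|,\|P_U(z-p)\|\}\le r$ and $\|\nu(s)\|\le M\delta^2$;

(A2) $d(x)\le\|\nu(x)\|+M\delta^2$ whenever $\|x-p\|\le6r$;

(A3) $\langle x-z,\nu(x)\rangle\ge\|\nu(x)\|/M-Md(x)$ whenever $\|x-p\|\le6r$.

Admissibility persists when $M$ is increased. Every input is admissible with

$$\mathcal A=\mathcal H,\qquad r=\max\{1,\|z-s\|\},\qquad M=\max\{\|z-x^\circ\|,6r/\delta^2\}.\tag{3.6}$$

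At a regular solution, we will find an $M$ that does not depend on $\delta$. The next lemma is the main estimate of the paper.

**Lemma 3.11.** *For each $M\ge1$ there is $K_0$, depending only on $M$ and $\Theta(7M)$, such that Procedure 3.5 returns $\Gamma\le\delta^2$ for every $M$-admissible input and every $K\ge K_0$.*

*Proof.* Put $\Theta=\Theta(7M)$, $\gamma=1/(2\Theta^2)$, and

$$A_1=8M/\gamma,\qquad A_2=10M^2A_1,\qquad A_3=9A_1A_2,\qquad K_0=5A_3^2.$$

Let $K\ge K_0$. We will use that $\|z-p\|$, $\|p-x^\circ\|$ and $r$ are at most $M$, and that $\alpha\delta^2=\tau/K^2$ and $\tau\le r/K^2$.

We claim that every iterate of every cycle satisfies

$$d(y_t)\le A_1\tau,\qquad\|\nu(y_t)\|\le A_2\delta^2,\qquad\|y_t-p\|\le2r,\tag{3.7}$$

and that $\|P_Ug_t\|\le A_3\delta$ for $t\ge1$. The point $s$ satisfies (3.7). Fix a step $t\ge1$ of some cycle, and assume the claim for all earlier iterates, including $a$.

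*Distance to $C$.* The point $w=2y_{t-1}-a$ satisfies $\|w-p\|\le6r$ and $\|\nu(w)\|\le3A_2\delta^2$. Since $\omega_t=(1-\alpha)y_{t-1}+\alpha w$, convexity and (A2) give

$$d(\omega_t)\le A_1\tau+\alpha(3A_2+M)\delta^2\le(A_1+1)\tau.$$

Moreover, $\|v_t-\omega_t\|\le\tau\|z-\omega_t\|\le7M\tau$ and $\|v_t-x^\circ\|\le7M$. Hence $d(v_t)\le(A_1+8M)\tau=(1+\gamma)A_1\tau$. Lemma 3.4 yields

$$d(y_t)\le A_1\tau,\qquad\|n_t\|\le4A_1,\qquad\|y_t-\omega_t\|\le3A_1\tau.\tag{3.8}$$

In particular, $\|y_t-p\|\le2r+4\alpha r+3A_1\tau\le3r$. By (A1), $\|P_{\mathcal A}(y_t)-p\|\le4r$.

*Distance to $\mathcal A$.* Apply (2.1) to (3.3) at $x=P_{\mathcal A}(y_t)$. By (A2) and (3.8), we get $\langle n_t,\nu(y_t)\rangle\ge-4MA_1\delta^2$. Adding (A3) at $x=y_t$ gives

$$\langle g_t,\nu(y_t)\rangle\ge\|\nu(y_t)\|/M-5MA_1\delta^2.$$

Suppose that $\|\nu(y_t)\|>A_2\delta^2$. Then the right side is at least $\|\nu(y_t)\|/(2M)$. Taking the inner product of $\nu(y_t)=\nu(\omega_t)-\tau P_{U^\perp}g_t$ with $\nu(y_t)/\|\nu(y_t)\|$, we obtain

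$$\|\nu(y_t)\|\le\|\nu(\omega_t)\|-\frac{\tau}{2M}\le A_2\delta^2+\frac{2A_2\tau}{K^2}-\frac{\tau}{2M}\le A_2\delta^2.$$

This contradiction proves the second bound in (3.7).

*Tangential motion.* Let $u\in U$ with $\|u\|\le1$. Apply (2.1) to (3.3) at $x=y_t+ru$, and use (A2). This gives

$$r\langle n_t,u\rangle\le4A_1(A_2+M)\delta^2,$$

so $\|P_Un_t\|\le8A_1A_2\delta$. Also $\|P_U(y_t-z)\|\le4r\le4M\delta$ by (A1). Thus $\|P_Ug_t\|\le A_3\delta$.

We bound the $U$-component of $y_i-a$ by (3.4), and the $U^\perp$-component by (3.7). For $i\le t$ this gives

$$\|y_i-a\|^2\le A_3^2\delta^2\Lambda_i^2+4A_2^2\delta^4\le A_3^2\delta^2(\Lambda_i^2+\delta^2).$$

Therefore

$$E_t\overset{(b)}{\le}A_3^2\delta^2\Big(\Lambda_t^2+\frac{\alpha\delta^2}{\tau}\Lambda_t\Big)\overset{(c)}{\le}\frac{4A_3^2\delta^2}{K^2}\Lambda_t,\tag{3.9}$$

where (b) uses $q^{t-i}\Lambda_i\le\Lambda_t$ and $\alpha\Lambda_i\le\Lambda_{i+1}-\Lambda_i$, and (c) uses (3.1).

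*Distance to $p$.* By (3.3), and by (2.1) for the normal $z-p$ at $p$,

$$\langle g_i,y_i-p\rangle\ge\langle p-z,y_i-p\rangle\ge-MA_1\tau,\quad i\le t.$$

Hence (3.5) and (3.9) give $\|y_t-p\|^2\le\|a-p\|^2+5A_3^2\delta^2\Lambda_t/K^2$. The same estimate holds for the completed cycles. There are at most $K^3$ cycles, so

$$\|y_t-p\|^2\le r^2+15A_3^2\delta^2/K\le4r^2.$$

This proves the claim.

*The certificate.* The total weight is $W=K^3\Lambda_T\ge K$. Summing (3.4) over the cycles shows that $W(\bar y+\bar n-z)$ is the difference between $s$ and the last iterate. Thus $\|\bar y+\bar n-z\|\le3r/K$.

The weighted mean of $\langle g_t,y_t-\bar y\rangle$ equals $\beta-\langle\bar n,\bar y\rangle$ plus the weighted mean of $\|y_t-\bar y\|^2$. Summing (3.5) over the cycles with $x=\bar y$ therefore gives

$$2(\beta-\langle\bar n,\bar y\rangle)\le\frac{9r^2}{K}+\frac{4A_3^2\delta^2}{K^2}.$$

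Finally, $\|\bar n\|\le4A_1$, and $\|\hat y-\bar y\|\le\Theta d(\bar y)\le\Theta A_1\tau$ by Lemma 3.4. Combining these estimates,

$$\Gamma\le\frac{\delta^2}{K}\Big[(3M+\Theta A_1)^2+9M^2+4A_3^2+8\Theta A_1^2\Big]\le\frac{5A_3^2}{K}\delta^2\le\delta^2.\qquad\square$$

From now on, write $p_k:=P_C(z_k)$ and $\xi_k:=(z_k-p_k)/\lambda_k\in N_C(p_k)$. Then

$$\|F(p_k)+\xi_k\|\le(L+1/\underline\lambda)\|x_k-p_k\|.\tag{3.10}$$

**Theorem 3.12.** *Under Assumptions 3.1–3.3, Algorithm 3.6 satisfies $\delta_k\to0$, and $\{x_k\}$ converges weakly to a point of $SOL(C,F)$.*

*Proof.* Let $x^*\in SOL(C,F)$. Consider a round of type (iv), and let $\varepsilon_k$ be its value of $\varepsilon$. Monotonicity on $C$ gives $\langle F(\hat y_k),\hat y_k-x^*\rangle\ge0$. With (3.2), this yields $\langle x_{k+1}-x_k,\hat y_k-x^*\rangle\le\varepsilon_k$. Therefore

$$\begin{aligned}\|x_{k+1}-x^*\|^2-\|x_k-x^*\|^2&\le\|x_{k+1}-\hat y_k\|^2+2\varepsilon_k-\|x_k-\hat y_k\|^2\\&\overset{(d)}{\le}\big(\sqrt{\Gamma_k}+\lambda_k\|F(x_k)-F(\hat y_k)\|\big)^2-\|x_k-\hat y_k\|^2\\&\overset{(e)}{\le}-\tfrac34\|x_k-\hat y_k\|^2\le-12\delta_k^2,\end{aligned}\tag{3.11}$$

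where (d) uses $x_{k+1}-\hat y_k=(z_k-\bar n_k-\hat y_k)+\lambda_k(F(x_k)-F(\hat y_k))$, and (e) holds because cases (i)–(iii) do not apply. The other rounds leave $x_k$ unchanged. So $\|x_k-x^*\|$ is nonincreasing.

Suppose that $\delta_k$ is eventually constant. By (3.11) and Remark 3.7, all but finitely many rounds have type (i). The input $(z_k,s_k,\delta_k)$ is then eventually fixed while $K_k\to\infty$. This contradicts Lemma 3.11 and (3.6). Hence $\delta_k\to0$.

Along the rounds of types (ii) and (iv), we have $\|x_k-\hat y_k\|\to0$, by the test in (ii) and by (3.11). Lemma 3.8 then gives $\|x_k-p_k\|\to0$ along these rounds. Each iterate equals the iterate at the first such round from that point on. So every weak cluster point $\hat x$ of $\{x_k\}$ is a weak limit of a subsequence of these $p_k$, and $\hat x\in C$. For $x\in C$,

$$\langle F(x),x-p_k\rangle\ge\langle F(p_k)+\xi_k,x-p_k\rangle.$$

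By (3.10), passing to the limit gives $\langle F(x),x-\hat x\rangle\ge0$. Lemmas 2.2 and 2.3 finish the proof. □

### 3.2 Convergence rate of Algorithm 3.6

Let $x^{(N)}$ denote the iterate $x_k$ of the round in which the $N$-th oracle call is made.

**Theorem 3.13.** *Suppose that Assumptions 3.1–3.3 hold and that $x^*$ is a regular solution. Then there are $B,\theta>0$ such that*

$$\|x^{(N)}-x^*\|\le Be^{-\theta\sqrt N},\quad\forall N\ge1.$$

*Accuracy $\epsilon\in(0,1/2]$ is reached after $O(\log^2(1/\epsilon))$ oracle calls and $O(\log(1/\epsilon))$ evaluations of $F$. All constants depend only on $L$, $\rho$, $\kappa$, $\chi(\cdot)$, $\Theta(\cdot)$, $\|F(x^*)\|$ and $\|x^\circ-x^*\|$.*

*Proof.* Let $\mathcal A=x^*+U$, $D=1+\|x^\circ-x^*\|$ and $z_k^*=x^*-\lambda_kF(x^*)$. Since $P_C(z_k^*)=x^*$,

$$\|p_k-x^*\|\le\|z_k-z_k^*\|\le(1+L)\|x_k-x^*\|\le(1+L)D.\tag{3.12}$$

*The error is at most a multiple of $\delta_k$.* In a round of type (ii), $\|x_k-p_k\|\le5\delta_k$. Put $\chi=\chi((1+L)D)$. By (R3) and (3.10),

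$$\|x_k-x^*\|\le5\big(1+\chi(L+1/\underline\lambda)\big)\delta_k.$$

Only these rounds change $\delta_k$, and the error never increases. Hence, for all $k$,

$$\|x_k-x^*\|\le B_1\delta_k,\qquad B_1:=\max\big\{D,\,10\big(1+\chi(L+1/\underline\lambda)\big)\big\}.\tag{3.13}$$

Set $B_2=(1+L)B_1$.

*The starting points are close to $\mathcal A$.* Suppose that $\Gamma_k\le\delta_k^2$. Then $\|\hat y_k-x^*\|\le(B_2+1)\delta_k$, and

$$\|\bar n_k+\lambda_kF(x^*)\|=\|(\hat y_k+\bar n_k-z_k)+(z_k-z_k^*)+(x^*-\hat y_k)\|\le2(B_2+1)\delta_k.$$

By (R1) and (3.2),

$$\underline\lambda\rho\|\nu(\hat y_k)\|\le\langle\lambda_kF(x^*)+\bar n_k,\hat y_k-x^*\rangle+\langle\bar n_k,x^*-\hat y_k\rangle\le3(B_2+1)^2\delta_k^2.$$

Each halving of the tolerance also updates the starting point. So either $s_k=x^\circ$ and $\delta_k=1$, or $s_k=\hat y_l$ for some $l<k$ with $\Gamma_l\le\delta_l^2$ and $\delta_l\le2\delta_k$. Thus there is a constant $B_3$ with

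$$\|s_k-x^*\|\le B_3\delta_k,\qquad\|\nu(s_k)\|\le B_3\delta_k^2,\quad\forall k.\tag{3.14}$$

*The sequence $\{K_k\}$ is bounded.* By (2.1) and (R2), $-\langle F(x^*),u\rangle\le\kappa\|F(x^*)\|\|u\|^2$ for all $u\in U$. Scaling $u$ shows that $F(x^*)\perp U$. Applying (R1) at $P_C(x)$, we obtain

$$\langle F(x^*),\nu(x)\rangle\ge\rho\|\nu(x)\|-(\rho+\|F(x^*)\|)d(x),\quad\forall x\in\mathcal H.\tag{3.15}$$

Take $r=(2B_2+B_3)\delta_k$. We have $P_U(z_k-p_k)=P_U(z_k-z_k^*+x^*-p_k)$. So (3.12)–(3.14) give (A1) for every $M\ge B_3$.

If $\|x-p_k\|\le6r$, then $\|x-x^*\|\le7r$ and $\|x-z_k-\lambda_kF(x^*)\|\le8r$. By (R2) and (3.15),

$$d(x)\le\|\nu(x)\|+49\kappa r^2,$$

$$\langle x-z_k,\nu(x)\rangle\ge(\underline\lambda\rho-8r)\|\nu(x)\|-(\rho+\|F(x^*)\|)d(x).$$

The quantities $\|z_k-x^\circ\|$ and $\|z_k-s_k\|$ are bounded by (3.12) and (3.14). If $16r\le\underline\lambda\rho$, the last two displays show that the input is $M$-admissible with $M$ independent of $k$. If $16r>\underline\lambda\rho$, then $\delta_k$ exceeds a fixed positive constant, and (3.6) gives such an $M$. By Lemma 3.11, there is a constant $\bar K$ with $K_k\le\bar K$ for all $k$.

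*Counting.* There are at most $\bar K+\log_2(1/\underline\lambda)$ rounds of types (i) and (iii). For each value of the tolerance there is one round of type (ii). By (3.11) and (3.13), there are at most $B_1^2/12$ rounds of type (iv) with that tolerance.

Hence $O(j+1)$ rounds have $\delta_k\ge2^{-j}$. Each of them evaluates $F$ at most twice and makes $O(j+1)$ oracle calls, by Remark 3.7. So there is a constant $B_4$ such that, if the $N$-th call is made at tolerance $2^{-j}$, then $N\le B_4(j+1)^2$. By (3.13),

$$\|x^{(N)}-x^*\|\le B_12^{-j}\le2B_1\,2^{-\sqrt{N/B_4}}.$$

Taking $j=\lceil\log_2(B_1/\epsilon)\rceil$ gives the two complexity bounds. □

For semialgebraic sets, regularity fails only exceptionally. The following result is in the spirit of [7]. The mapping $F$ need not be semialgebraic, differentiable or strongly monotone.

**Theorem 3.14.** *Let $\mathcal H=\mathbb R^n$, let Assumptions 3.2 and 3.3 hold, and let $C$ be semialgebraic. For almost every $b\in\mathbb R^n$, the problem $VI(C,F-b)$ either has no solution or has a unique solution, which is regular. In the latter case Theorem 3.13 applies.*

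*Proof.* The mapping $P=P_C$ is semialgebraic. So it is $C^2$, with derivative of locally constant rank, on an open set $O$ whose complement is null [2].

The mapping $\Phi(z):=F(P(z))+z-P(z)$ is Lipschitz continuous. Let $Z$ consist of the points outside $O$ and the points where $\Phi$ has no invertible derivative. By Rademacher's theorem and the area formula [8], $\Phi(Z)$ is null.

Fix $b\notin\Phi(Z)$ and a solution $x^*$ of $VI(C,F-b)$. Put $n^*=b-F(x^*)$ and $z^*=x^*+n^*$. Then $P(z^*)=x^*$ and $\Phi(z^*)=b$, so $z^*\notin Z$. Let $V=\ker P'(z^*)$ and $U=V^\perp$.

By the constant rank theorem, the convex set $P^{-1}(x^*)=x^*+N_C(x^*)$ is, near $z^*$, a manifold with tangent space $V$. By convexity it lies in $z^*+V$, so it contains a relative neighborhood of $z^*$ there. Thus there is $\rho>0$ such that $n^*+v\in N_C(x^*)$ for all $v\in V$ with $\|v\|\le\rho$. This is (R1) for $F-b$.

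Since $P$ is the gradient of $\frac12(\|\cdot\|^2-d^2)$, the matrix $P'(z^*)$ is symmetric and has range $U$. Each $u\in U$ can be written as $P'(z^*)h$ with $\|h\|=O(\|u\|)$. Then

$$d(x^*+u)\le\|P(z^*+h)-x^*-u\|=O(\|u\|^2),$$

which gives (R2).

As $\Phi'(z^*)$ is invertible, there is $\chi_0$ such that

$$\|P(z)-x^*\|\le\|z-z^*\|\le\chi_0\|\Phi(z)-b\|\quad\text{for }z\text{ near }z^*.\tag{3.16}$$

Taking $z=x+b-F(x)$ for a nearby solution $x$ shows that $x^*$ is isolated. By Lemma 2.2, it is unique.

If (R3) failed, there would be a bounded sequence $x_i\in C$ and $\xi_i\in N_C(x_i)$ with $\|x_i-x^*\|>i\|F(x_i)-b+\xi_i\|$. Every cluster point of $\{x_i\}$ would be a solution. Hence $x_i\to x^*$ and $x_i+\xi_i\to z^*$. Since $P(x_i+\xi_i)=x_i$, this contradicts (3.16). □

## 4 Optimality of the Convergence Rate

We now consider arbitrary deterministic algorithms that know $F$ and $x^\circ$ and access $c$ through oracle calls. After $N$ calls, such an algorithm produces an estimate $x^{(N)}$ and its next query, as arbitrary functions of the answers received. The proof uses the resisting oracle technique of [17].

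**Theorem 4.1.** *Let $\mathcal H=\mathcal H_0\times\mathbb R$ with $\dim\mathcal H_0=\infty$, let $F(h,t)=(h,t+1)$, and let $x^\circ=(0,2)$. For every deterministic algorithm there are a convex 8-Lipschitz continuous function $c$ with $c(x^\circ)\le-1$, and a selection $c'$ of its subgradients, with the following properties.*

(i) *The solution $x^*$ satisfies $\|x^*\|\le1$ and is regular with $\rho=1/2$, $\kappa=9$ and $\chi\equiv1$.*

(ii) *$\|x^{(N)}-x^*\|\ge2^{-1-\sqrt{2N}}$ for all $N\ge0$.*

*Proof.* *Construction.* Divide the positive integers into consecutive blocks $I_1,I_2,\dots$ with $|I_j|=j$. If $i$ is the $l$-th element of $I_j$, put $\zeta_i=2^{l-2j}$. Let $S_i=\sum_{l\ge i}\zeta_l^2$ and $G_i=3S_i/\zeta_i$. Summing geometric series gives

$$4^{-j}\le S_i\le2\cdot4^{-j},\qquad G_i\le3,\quad\forall i\in I_j.\tag{4.1}$$

Let $\{e_i\}$ be an orthonormal sequence in $\mathcal H_0$, to be chosen later. Write $h_i=\langle h,e_i\rangle$ and $\zeta=\sum_i\zeta_ie_i$. Let $Jh$ be the square summable sequence $(2h_i-h_{i+1})$, indexed by those $i$ for which $i$ and $i+1$ lie in the same block. Then $J\zeta=0$ and $\|J\|\le3$.

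The adjoint $J^*$ is twice an isometry minus an isometry, so $\|J^*w\|\ge\|w\|$. It follows that $\|Jh\|\ge\operatorname{dist}(h,\ker J)$. Define

$$\ell_i(h)=\sum_{l<i}\zeta_l(\zeta_l-h_l)+G_i(\zeta_i-h_i)-S_i,$$

$$f(h)=\sup_{i\ge1}\ell_i(h)+\|Jh\|,\qquad c(h,t)=f(h)-t.$$

We have $\|\nabla\ell_i\|\le4$ and $f(\zeta)=0$. So $c$ is finite, convex and 8-Lipschitz continuous. If $h_l=0$ for all $l\ge k$, then

$$\ell_i(h)=S_1-\langle\zeta,h\rangle+S_i,\quad\forall i\ge k.\tag{4.2}$$

In particular, $f(0)=2S_1\le1$ and $c(x^\circ)\le-1$.

*Proof of* (i). For $u\in\mathcal H_0$,

$$\ell_i(\zeta+u)+\langle\zeta,u\rangle=\sum_{l\ge i}\zeta_lu_l-G_iu_i-S_i.\tag{4.3}$$

The right side tends to zero as $i\to\infty$, so $f(\zeta+u)+\langle\zeta,u\rangle\ge\|Ju\|$. Put $x^*=(\zeta,0)\in C$, so that $\|x^*\|\le1$. For $x=(\zeta+u,t)\in C$,

$$\sigma:=\langle F(x^*),x-x^*\rangle=t+\langle\zeta,u\rangle\ge\|Ju\|\ge0.$$

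Thus $x^*$ is a solution. Since $F$ is strongly monotone with modulus 1, the solution is unique and (R3) holds with $\chi\equiv1$.

Let $U=\{(u,-\langle\zeta,u\rangle)\mid u\in\ker J\}$. Because $\zeta\in\ker J$, projecting $u$ onto $\ker J$ does not change $\langle\zeta,u\rangle$. Hence $\operatorname{dist}(x-x^*,U)\le\|Ju\|+\sigma\le2\sigma$, which is (R1).

If $u\in\ker J$, then $u$ is proportional to $\zeta$ on each block. The last coordinate of $\zeta$ in $I_j$ is $2^{-j}$, so $|u_i|/\zeta_i\le2^j\|u\|$ for $i\in I_j$. By (4.1), $G_i|u_i|\le3\sqrt{2S_i}\,\|u\|$. The right side of (4.3) is therefore at most

$$6\sqrt{S_i}\,\|u\|-S_i\le9\|u\|^2.$$

Raising the last coordinate of $x^*+(u,-\langle\zeta,u\rangle)$ by $9\|u\|^2$ thus gives a point of $C$. This is (R2).

*Proof of* (ii). When the supremum defining $f(h)$ is attained, let $i$ be the least maximizing index and select

$$c'(h,t)=\Big(\nabla\ell_i+\frac{J^*Jh}{\|Jh\|},\,-1\Big).$$

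The fraction is read as zero if $Jh=0$. At all other points select any subgradient.

Suppose that $h_l=0$ for all $l\ge k$. Since $S_i$ decreases, (4.2) shows that the supremum is attained at some $i\le k$. Also $J^*Jh\in\operatorname{span}\{e_1,\dots,e_k\}$. So the answer at $(h,t)$ is determined by $e_1,\dots,e_k$.

We now choose the $e_k$ inductively. After $k-1$ answers, the algorithm has produced its first $k$ queries and the estimates $x^{(0)},\dots,x^{(k-1)}$. Choose a unit vector $e_k$ orthogonal to their $\mathcal H_0$-components and to $e_1,\dots,e_{k-1}$. All later $e_l$ will also be orthogonal to these components. By the preceding paragraph, the $k$-th answer is now determined, and it agrees with the final function $c$.

The $\mathcal H_0$-component of $x^{(N)}$ is orthogonal to $e_l$ for all $l>N$. If $N+1\in I_j$, then

$$\|x^{(N)}-x^*\|\ge\sqrt{S_{N+1}}\ge2^{-j}.$$

Finally, $j(j-1)/2\le N$ gives $j\le1+\sqrt{2N}$. □

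On this family, all the data in Theorem 3.13 are bounded uniformly; for example, one can take $\Theta(D)=\max\{1,8D\}$. So for regular problems with these bounds in an infinite-dimensional space, the deterministic oracle complexity has exact order $\log^2(1/\epsilon)$.

## 5 Examples

The first example compares the two kinds of inertia at the simplest edge.

**Example 5.1.** In $\mathbb R^3$, let $c(u,v,t)=|v|-t$, with subgradients $(0,\pm1,-1)$, and let $F(x)=x+(0,0,1)$. The solution $x^*=0$ is regular, with $U$ the first coordinate axis. So Theorem 3.13 applies.

Consider instead the iteration of [26]:

$$\omega_k=x_k+\alpha_k(x_k-x_{k-1}),\quad y_k=P_{C_k}(\omega_k-\lambda_kF(\omega_k)),\quad x_{k+1}=y_k+\lambda_k(F(\omega_k)-F(y_k)).$$

Here $C_k=\{x\mid\langle c'(\omega_k),x\rangle\le0\}$ is the linearization of $C$ at $\omega_k$. Let $x_0=x_1$ have nonzero first coordinate. We claim that $\sum_k\|x_k\|=\infty$ for every choice of $\lambda_k\in(0,1/2]$ and $\alpha_k\in[0,1/3]$.

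Suppose that the sum is finite. Since $\|P_{C_k}(0,0,-\lambda_k)\|=\lambda_k/\sqrt2$, we have

$$\lambda_k/\sqrt2-\|\omega_k\|\le\|y_k\|\le2\|x_{k+1}\|+\|\omega_k\|.$$

Hence $\sum_k\lambda_k<\infty$. Let $u_k$ be the first coordinate of $x_k$, and put $\eta_k=1-u_k/u_{k-1}$. Then $\eta_1=0$ and

$$1-\eta_{k+1}=(1-\lambda_k+\lambda_k^2)\Big(1-\frac{\alpha_k\eta_k}{1-\eta_k}\Big).$$

By induction, $0\le\eta_k\le1/2$ and $\eta_{k+1}\le\lambda_k+\frac23\eta_k$. Thus $\sum_k\eta_k<\infty$, and $u_k$ has a nonzero limit. This is a contradiction.

**Example 5.2.** Let $c=\max_{1\le i\le m}c_i$, where the $c_i$ are convex with Lipschitz continuous gradients, and let Assumptions 3.1–3.3 hold. Let $I$ be the set of constraints active at a solution $x^*$. Suppose that $F(x^*)=-\sum_{i\in I}\eta_ic_i'(x^*)$ with all $\eta_i>0$.

Take $U=\{u\mid\langle c_i'(x^*),u\rangle=0,\ i\in I\}$. For $x\in C$,

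$$\langle F(x^*),x-x^*\rangle=\sum_{i\in I}\eta_i|\langle c_i'(x^*),x-x^*\rangle|.$$

This gives (R1), since $U$ has finite codimension. For small $u\in U$ we have $[c(x^*+u)]_+=O(\|u\|^2)$, so the mapping $R$ gives (R2). Hence Theorem 3.13 applies whenever (R3) holds, in particular for strongly monotone $F$. The active gradients need not be independent, and the algorithm knows neither $m$ nor $I$.

**Example 5.3.** Let $f$ be a convex function on a Hilbert space, bounded on bounded sets, with minimizer $\bar h$. Suppose that there are a closed subspace $U_0$ and constants $\rho_0,m,\kappa>0$ such that, for small $u$,

$$f(\bar h+u)-f(\bar h)\ge\rho_0\operatorname{dist}(u,U_0)+m\|u\|^2,$$

and $f(\bar h+u)-f(\bar h)\le\kappa\|u\|^2$ if also $u\in U_0$.

Take $c(h,t)=f(h)-t$, $F\equiv(0,1)$ and $U=U_0\times\{0\}$. By convexity, the linear lower bound holds everywhere, and the quadratic lower bound holds on bounded sets with a smaller constant. These give (R1) and (2.2) at $(\bar h,f(\bar h))$. The upper bound gives (R2).

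So Algorithm 3.6 finds $\bar h$ to accuracy $\epsilon$ deterministically, from any strictly feasible start, with $O(\log^2(1/\epsilon))$ subgradients. The bound in [5], whose setting also includes nonconvex functions, is $O(\log^3(1/\epsilon))$.

## 6 Conclusion

Given a Slater point, anchored inertia lets a half-space method solve Lipschitz monotone variational inequalities with a nonsmooth convex constraint that is bounded on bounded sets. No bound relating $F$ to $c'$ is required. At regular solutions the method needs $O(\log^2(1/\epsilon))$ subgradients while storing a fixed number of vectors. In infinite dimension, no deterministic method improves this order.

The constants in Lemma 3.11 are large and have not been optimized, and we make no claim about numerical performance. Three questions remain open here: the best dependence on $\rho$ and $\kappa$, a lower bound for randomized algorithms, and the optimal rate when strict complementarity fails.
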